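# Optimal Convergence Rates for Distributed Resource Allocation With Linearly Growing Gains Over Lagged Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over ideal links, saddle point dynamics whose gains grow linearly in time are known to solve distributed resource allocation with error $\exp(-ct^2)$. This paper determines the best rate for such gains when each link is a first-order lag with an unknown, fixed time constant. We first consider economic dispatch and *regular* algorithms, whose main property is differentiability at an optimal equilibrium. The best error bound valid for all admissible lags is $\exp(-\Theta(t^{3/2}))$ if only an upper bound on the lags is known. It is $\exp(-\Theta(t^2/\ln t))$ if they range over a nondegenerate interval away from zero. Every regular algorithm fails to be hyper-exponentially stable for almost every common lag. We then construct a Lipschitz, nondifferentiable algorithm that attains $\exp(-ct^2/\ln t)$ from the upper bound alone. No zero-respecting algorithm improves this order uniformly in the dimension, even if the lag is known. Our algorithms are distributed and initialization-free, and they cover smooth strongly convex costs. They assume noiseless signals and a common clock.

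**Index Terms**—Distributed resource allocation, hyper-exponential stability, lower bound, power dispatch, unmodeled dynamics.

## I. Introduction

### A. Motivation and Related Works

Distributed resource allocation asks a network of agents with private costs to share a resource optimally, as generators do in economic dispatch. Initialization-free saddle point dynamics solve the problem at an exponential rate [2]. Lin, Wang, Li and Yu [1] obtained the hyper-exponential rate $\exp(-ct^2)$ from a two-time-scale design in which every term carries the gain $t$.

An agent can speed up its own computation in this way, but it cannot speed up a communication link. A link with any positive time constant eventually becomes slow relative to the agents. We ask how much of the acceleration can then be kept, if the algorithm may be redesigned but its gain remains $O(t)$.

The related work falls into three groups.

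The first group concerns rates of continuous-time optimization. Lower bounds under a normalization of time are proved in [3], and rates invariant under time rescaling are defined in [4]. In our setting the links fix a physical time unit, so increasing the gain is no longer a rescaling.

The second group concerns growing gains. Their fragility under unmodeled dynamics is classical [5]. For prescribed-time designs, sensitivity to noise is established in [6], and gain budgets are studied in [7].

The third group handles uncertain plants by periodic feedback. Generalized hold functions [8] and controllers that alternate between estimation and control [9] are the closest precedents of our construction.

To our knowledge, the optimal rate for a given gain growth under an uncertain lag has not been determined.

### B. Contributions

Let the gain be at most $\gamma t$, and let the lags lie between $\underline\tau$ and $\bar\tau$.

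1) For regular dispatch algorithms and $\underline\tau=0$, no error bound valid for all lags is asymptotically better than $\exp(-6\sqrt{\gamma/\bar\tau}\,t^{3/2})$. This holds on every connected graph and for any finite number of states. A distributed algorithm matches the dependence of the exponent on $t$, $\gamma$ and $\bar\tau$.

2) For the same class and $0<\underline\tau<\bar\tau$, the optimal exponent has order $t^2/\ln t$. Hyper-exponential stability fails for almost every common lag, even when its constants may depend on the lag.

3) Differentiability is essential to the exponent $3/2$. A Lipschitz algorithm reaches the order $t^2/\ln t$ with $\underline\tau=0$. This is the best dimension-independent order for zero-respecting algorithms, even with a known lag.

## II. Preliminaries

### A. Notations and Definitions

A *register* is a Euclidean vector with norm $|\cdot|$. For a tuple of registers, $\|\cdot\|$ is the largest of their norms. The matrix $L$ is the Kronecker product of the graph Laplacian with $I_m$. The Chebyshev polynomial of degree $n$ is $\mathcal T_n$.

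We use the inequalities of Chebyshev and Remez [10] in the following form. Every real polynomial $P$ of degree at most $n$ satisfies
$$|P(0)|\le\varrho^n\sup_{p\in\mathcal P}|P(p)|\tag{1}$$
in each of these cases:

- $\mathcal P=[p_-,p_+]$ with $0<p_-<p_+$, and $\varrho=(\sqrt{p_+}+\sqrt{p_-})/(\sqrt{p_+}-\sqrt{p_-})$.
- $\mathcal P\subset[0,p_+]$ has positive measure, and $\varrho=4p_+/\operatorname{meas}\mathcal P$.

### B. Problem Formulation

We consider $N\ge2$ agents and the problem
$$\min\ f(x)=\sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^NB_ix_i=b\in\mathbb R^m,\tag{2}$$
with solution $x^*$. *Economic dispatch* is the scalar case $B_i=1$, $f_i(x_i)=\zeta_ix_i^2+\varepsilon_ix_i$, $\zeta_i>0$.

Agent $i$ holds a finite tuple $w_i$ of registers, one of which is $x_i$. Neighbors communicate through finitely many channels. Channel $c$ takes a register $u_c$ of its sender as input and delivers $y_c$ to its receiver. An algorithm has the form
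$$\dot w_i=F_i(t,w_i,y^i),\qquad \tau_c\dot y_c=u_c-y_c,\tag{3}$$
where $y^i$ collects the outputs received by agent $i$. We write $\xi=(w,y)$ and $p_c=1/\tau_c$.

An *optimal equilibrium* $\xi^*$ is a constant solution of (3) with allocation $x^*$. It satisfies $y_c=u_c$, so it is an equilibrium for all lags.

*Definition 1:* A function $\beta$ is an *envelope* at $\xi^*$ for a given choice of lags if
$$|x(t)-x^*|\le\beta(t)\|\xi(0)-\xi^*\|\qquad(t\ge0)\tag{4}$$
for all $\xi(0)$ in a neighborhood of $\xi^*$.

Hyper-exponential stability in the sense of [1] implies an envelope $d_1e^{-d_2t^2}$ with $d_1,d_2>0$.

*Definition 2:* Fix a dispatch instance, and replace $\varepsilon_1$ by $\varepsilon_1+\theta$ for small $\theta$. An algorithm is *regular* at the instance if:

(a) $F_2$ does not depend on $\theta$;

(b) there are optimal equilibria $\xi_\theta^*$ with $\|\xi^*_\theta-\xi_0^*\|=O(|\theta|)$;

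(c) for $\theta=0$, every $F_i(t,\cdot)$ is differentiable at $\xi_0^*$.

Condition (a) says that agent 2 is not given the cost of agent 1. All other problem data may be public.

### C. Assumptions

The following assumptions hold throughout.

*Assumption 1:* The graph is undirected and connected, and $[B_1,\dots,B_N]$ has full row rank. Each $f_i$ is $\mu$-strongly convex with an $l$-Lipschitz gradient.

*Assumption 2 (Lags):* The $\tau_c$ are positive constants with $\underline\tau\le\tau_c\le\bar\tau$, where $\underline\tau\ge0$. The $F_i$ may depend on $\underline\tau$ and $\bar\tau$, but not on the $\tau_c$.

*Assumption 3 (Gain):* Each $F_i$ is piecewise continuous in $t$ and $\gamma t$-Lipschitz in $(w_i,y^i)$ for the norm $\|\cdot\|$.

*Lemma 1:* If the $F_i$ are $g(t)$-Lipschitz, the distance between two solutions of (3) grows over $[s,t]$ by a factor of at most $\exp\int_s^tg$, whatever the lags.

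*Proof:* The difference of the outputs $y_c$ is a weighted mean of its initial value and the past differences of the inputs $u_c$. Hence the running maximum $\Lambda$ of the distance satisfies $\Lambda(t)\le\Lambda(s)+\int_s^tg\Lambda$. Apply Gronwall's inequality. ■

## III. Algorithm and Main Results

Agent $i$ holds $z_i=(x_i,\lambda_i,v_i)$. Each ordered pair of neighbors has one channel for $\lambda$ and one for $v$. Let $\pi_c$ be the sender's variable that channel $c$ should convey, and let $\bar c$ be the opposite channel of the same type.

The sender has a separate register $u_c$. The receiver keeps a copy $r_c$ of $\pi_c$ and a tuple $S_c$ of at most eight scratch registers. Thus $y_c,r_c,S_c$ and $u_{\bar c}$ are available to the same agent.

The optimization layer is the flow of [2] with general $B_i$. Writing $\hat\lambda_{ij},\hat v_{ij}$ for the copies held by agent $i$, its vector field is
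$$\Psi_i=\begin{pmatrix}-\nabla f_i(x_i)-B_i^T\lambda_i\\ B_ix_i-b/N-\sum_{j\sim i}(\lambda_i-\hat\lambda_{ij})-\sum_{j\sim i}(v_i-\hat v_{ij})\\ \sum_{j\sim i}(\lambda_i-\hat\lambda_{ij})\end{pmatrix}.\tag{5}$$

Fix small parameters $\sigma,\eta\in(0,1/2]$. The agents are idle until a sufficiently large time $t_0$, and then work in consecutive rounds. Round $k$ starts at time $t_k$, uses the gain $g=\gamma t_k$, and has five stages. Registers not mentioned in a stage are held constant.

1. *Compute:* $\dot z_i=\sigma g\Psi_i$ for time $1/g$.
2. *Load:* $\dot u_c=\frac g2(\pi_c-u_c)$ for time $2\ln(1/\eta)/g$.
3. *Erase:* $\dot S_c=-gS_c$ for time $H+\ln(1/\eta)/g$.
4. *Refresh:* run Routine A or Routine B below, whose duration is $H$.
5. *Erase:* repeat stage 3.

Both routines first infer the input of each channel from its output. The receiver then reports the remaining transient over the opposite channel, and the sender cancels it with a pulse. Without this cancellation, a slowly decaying transient would mask the later, smaller messages.

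**Routine A (linear).** Let $K:[0,h]\to\mathbb R$ and $M$ be given by Lemma 3 below, and let $S_c=(a_c,a_c')$. Wait for time $h/\eta$. Then run seven slots of length $h$, where $s$ is the time within a slot.

| Slot | Dynamics |
|---|---|
| 1 | $\dot a_c=K(s)(y_c-r_c)/M$ |
| 2 | $\dot a_c=a_c\ln(M)/h$ |
| 3 | $\dot r_c=a_c/h$ |
| 4 | $\dot u_{\bar c}=\eta(y_c-r_c)/h$ |
| 5 | $\dot a'_c=K(s)(y_c-r_c)/M$ |
| 6 | $\dot a'_c=a'_c\ln(M^2/\eta)/h$ |
| 7 | $\dot u_{\bar c}=(1/h-K(h-s))\,a'_c/M$ |

**Routine B (Lipschitz).** Put $M=(g\bar\tau)^6$, $h=3\ln(M)/g$ and $\alpha=e^{-h/\bar\tau}$. On $[0,\alpha]$ define
$$\varphi_1(\omega)=\frac1{1-\omega},\qquad\varphi_2(\omega)=\frac{\omega^{13}\ln^2\omega}{(1-\omega)^4},\qquad\varphi_2(0)=0.$$
Let $\Phi_j(d,d')=d\,\varphi_j([d'/d])$, where $[\cdot]$ is the projection onto $[0,\alpha]$, and let $\Phi_j(0,d')=0$. For a triple of registers $Y=(Y_0,Y_1,Y_2)$, define coordinatewise
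$$\Gamma_1(Y)=Y_0-\Phi_1(Y_0-Y_1,Y_1-Y_2),\qquad\Gamma_2(Y)=\Phi_2(Y_0-Y_1,Y_1-Y_2).$$
The map $\Gamma_1$ is a clipped form of Aitken's extrapolation [11]. With $S_c=(Y_c,Y_c',a_c,a_c')$, run thirteen slots of length $h$.

| Slots | Dynamics |
|---|---|
| 1–3 | $\dot Y_{c,j}=(y_c-r_c)/h$ for $j=0,1,2$ in turn |
| 4 | $\dot a_c=\Gamma_1(Y_c)/(Mh)$ and $\dot u_{\bar c}=\eta\Gamma_2(Y_c)/(Mh)$ |
| 5 | $\dot a_c=a_c\ln(M)/h$ |
| 6 | $\dot r_c=a_c/h$ |
| 7–9 | $\dot Y'_{c,j}=(y_c-r_c)/h$ for $j=0,1,2$ in turn |
| 10 | $\dot a'_c=\Gamma_1(Y'_c)/(Mh)$ |
| 11 | $\dot a'_c=a'_c\ln(M^2/\eta)/h$ |
| 12 | $\dot u_{\bar c}=-a_c'/h$ |
| 13 | $\dot u_{\bar c}=a_c'/h$ |

We call $(u,y,r,S)$ the *link variables*. Their *rest state at $u^0$* is $u=y=r=u^0$, $S=0$. Stages 3–5 leave every rest state fixed.

Let $Z^*$ be the set of points $(x^*,\mathbf 1\otimes\lambda^*,v)$, where $\lambda^*$ is the multiplier of (2) and $Lv=(B_ix_i^*-b/N)_i$. This equation determines $v$ up to a common shift of the $v_i$. Any point of $Z^*$, with the links at rest at $\pi$, is an optimal equilibrium $\xi^*$.

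*Theorem 1 (Attainable rates):* The parameters can be chosen so that Assumption 3 holds and every solution converges to an optimal equilibrium. Moreover, (4) holds for all initial states and all admissible lags, with the following envelopes.

(i) For Routine A with the kernel of Lemma 3(i),
$$\beta(t)=d_1\exp\big(-d_2\sqrt{\gamma/\bar\tau}\;t^{3/2}\big).$$

(ii) If $\underline\tau>0$, for Routine A with the kernel of Lemma 3(ii),
$$\beta(t)=d_1\exp\big(-d_2\gamma t^2/\ln(2+t)\big).$$

(iii) For Routine B, an envelope of the form in (ii) holds for every $\underline\tau\ge0$.

The constant $d_2>0$ depends only on the graph, the $B_i$, $\mu$ and $l$, and in (ii) also on $\bar\tau/\underline\tau$. The constant $d_1$ may further depend on $\gamma,\underline\tau,\bar\tau$. The algorithms in (i) and (ii) are regular at every dispatch instance.

*Theorem 2 (Lower bounds for regular algorithms):* Consider any algorithm that is regular at a dispatch instance, and give all channels a common lag $\tau$. Envelopes are taken at $\xi_0^*$.

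(i) If $\beta$ is an envelope for every $\tau\in(0,\bar\tau]$, then for all large $T$,
$$\beta(T)\ge\exp\big(-6\sqrt{\gamma/\bar\tau}\;T^{3/2}\big).$$

(ii) If $0<\underline\tau<\bar\tau$ and $\beta$ is an envelope for every $\tau\in[\underline\tau,\bar\tau]$, then for all large $T$,
$$\beta(T)\ge\exp\Big(-\frac{\gamma T^2}{\ln T}\,\ln\frac{\sqrt{\bar\tau}+\sqrt{\underline\tau}}{\sqrt{\bar\tau}-\sqrt{\underline\tau}}\Big).$$

(iii) The set of $\tau>0$ that admit some envelope $d_1e^{-d_2t^2}$ with $d_2>0$ has Lebesgue measure zero.

The last result needs no differentiability and no uncertainty. Take $N=2$, the constraint $x_1=x_2\in\mathbb R^m$, and
$$f_i(x)=\tfrac12|x|^2+\sum_{\substack{0\le k<m\\k\equiv i-1\ (\mathrm{mod}\ 2)}}\big(x^{(k)}-x^{(k+1)}\big)^2,\qquad x^{(0)}:=1.\tag{6}$$
This is Nesterov's chain function, divided between two agents as in [12]. It satisfies Assumption 1 with $\mu=1$ and $l=5$.

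Adapting [13], call an algorithm for (6) *zero-respecting* if all registers lie in $\mathbb R^m$ and the following holds. Whenever a coordinate subspace $X$ satisfies $\nabla f_i(X)\subset X$, the map $F_i(t,\cdot)$ sends tuples of vectors in $X$ to tuples of vectors in $X$. This permits linear combinations, gradients, and coordinatewise nonlinearities that fix zero.

*Theorem 3 (Lower bound for a known lag):* Given $\gamma,\tau,W>0$, there is $T_0$ such that the following holds for $T\ge T_0$ and $m\ge\gamma T^2$. Let all lags equal $\tau$. Every zero-respecting algorithm for (6) with $\|F_i(t,0)\|\le W\gamma t$ and $\xi(0)=0$ satisfies
$$|x(T)-x^*|\ge\exp(-2\gamma T^2/\ln T).$$

## IV. Stability Analysis

We analyze the optimization layer and the link layer separately, and then combine the estimates to prove Theorem 1.

### A. Stability Analysis of the Optimization Layer

Let $\tilde z=(\tilde x,\tilde\lambda,\tilde v)$ be the difference between $z$ and the point of $Z^*$ with the same $\sum_iv_i$. It lies in the subspace $\mathcal E=\{\sum_i\tilde v_i=0\}$. Constants in this subsection depend only on the graph, the $B_i$, $\mu$ and $l$.

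*Lemma 2:* There are a norm $|\cdot|_*$ on $\mathcal E$ and constants $\sigma,C>0$, $q\in(0,1)$ with the following properties. Stage 1 has gain at most $g$. If it starts with $\|r-\pi\|\le D$, then $z$ moves by at most $C(|\tilde z|_*+D)$ during the stage, and the final error satisfies
$$|\tilde z^+|_*\le q|\tilde z|_*+CD.$$

*Proof:* Let $\tilde B=\operatorname{diag}(B_i)$. With exact copies, (5) equals $\Psi^0(z)=A\tilde z-(\psi,0,0)\in\mathcal E$, where
$$A=\begin{pmatrix}-\mu I&-\tilde B^T&0\\\tilde B&-L&-L\\0&L&0\end{pmatrix},\qquad\psi=\nabla f(x)-\nabla f(x^*)-\mu\tilde x.$$
We have $\tilde x^T\psi\ge0$, $|\psi|\le l|\tilde x|$, and $\tilde z^TA\tilde z=-\mu|\tilde x|^2-\tilde\lambda^TL\tilde\lambda$.

Suppose that $A|_{\mathcal E}$ has an eigenvalue with nonnegative real part. Its eigenvector has $\tilde x=0$ and $L\tilde\lambda=0$. The first block row and the rank assumption give $\tilde\lambda=0$. The second row gives $L\tilde v=0$, so $\tilde v=0$, a contradiction.

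Hence there is $\Pi\succ0$ solving the Lyapunov equation $A^T\Pi+\Pi A=-2I$ for the restriction to $\mathcal E$. Let $\|\Pi\|_2$ be its spectral norm. Define
$$|\tilde z|_*^2=\tilde z^T(\Pi+\vartheta I)\tilde z,\qquad\vartheta=\|\Pi\|_2^2l^2/(2\mu).$$
Then
$$2\langle\tilde z,\Psi^0(z)\rangle_*\le-2|\tilde z|^2+2\|\Pi\|_2l|\tilde z||\tilde x|-2\vartheta\mu|\tilde x|^2\le-|\tilde z|^2.$$

The field (5) is Lipschitz and $|\Psi^0(z)|\le C|\tilde z|$. So $z$ moves by $O(\sigma(|\tilde z|+D))$ in stage 1, and
$$\tilde z^+=\tilde z+\sigma\Psi^0(z)+O(\sigma D+\sigma^2|\tilde z|).$$
It follows that $|\tilde z^+|_*\le(1-c\sigma+C\sigma^2)|\tilde z|_*+CD$ for some $c>0$. Choose $\sigma$ so small that the coefficient lies in $(0,1)$ and each $\sigma\Psi_i$ is 1-Lipschitz. ■

### B. Stability Analysis of the Link Layer

Write $\hat K(p)=\int_0^hK(s)e^{-ps}ds$.

*Lemma 3:* For all large $g$, there are $h>0$, $M\ge\eta^{-2}$ and a step function $K$ on $[0,h]$ such that
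$$\hat K(0)=1,\qquad|K|\le M/h,\qquad3\ln M\le gh,$$
and $|\hat K(1/\tau)|\le\eta^2$ for every admissible lag $\tau$. One can arrange either of the following:

(i) $h\le C\sqrt{\bar\tau/g}$, with $C$ depending only on $\eta$;

(ii) if $\underline\tau>0$, $h\le C\ln(g)/g$, with $C$ depending only on $\eta$ and $\bar\tau/\underline\tau$.

*Proof:* Take $\Delta>0$ and a polynomial $Q(\omega)=\sum_{j=0}^nq_j\omega^j$ with $Q(1)=1$. Put $h=(n+1)\Delta$, and let $K=q_j/\Delta$ on $[j\Delta,(j+1)\Delta)$. Then $\hat K(0)=1$, and for $p>0$,
$$|\hat K(p)|=|Q(e^{-p\Delta})|\,\frac{1-e^{-p\Delta}}{p\Delta}\le|Q(e^{-p\Delta})|.$$
Also $|K|\le M/h$ whenever $M\ge(n+1)\sum_j|q_j|$.

(i) Let $\Delta=12/g$ and $\rho=\Delta/\bar\tau$, so that $\rho\le1$ for large $g$. Put
$$n=\Big\lceil\frac{\ln(2/\eta^2)}{\sqrt\rho}\Big\rceil,\qquad Q(\omega)=\frac{\mathcal T_n(2e^\rho\omega-1)}{\mathcal T_n(2e^\rho-1)}.$$
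The denominator is at least
$$\mathcal T_n(1+2\rho)\ge\tfrac12(1+2\sqrt\rho)^n\ge\tfrac12e^{n\sqrt\rho}\ge\eta^{-2}.$$
Thus $|Q|\le\eta^2$ on $[0,e^{-\rho}]$.

The roots of $Q$ are positive, so $\sum_j|q_j|=|Q(-1)|\le(4e+2)^n\le e^{3n}$. Take $M=e^{4n}\ge\eta^{-2}$. Then $3\ln M\le gh$ and $h\le(\ln(2/\eta^2)+2)\sqrt{12\bar\tau/g}$.

(ii) Let $\Delta=3\ln(8g\underline\tau)/g$, so that $1/g\le\Delta\le\underline\tau$ for large $g$. Put
$$\omega_0=e^{-\Delta/\underline\tau},\qquad n=\Big\lceil\frac{\bar\tau}{\underline\tau}\ln\frac1{\eta^2}\Big\rceil,\qquad Q(\omega)=\Big(\frac{\omega-\omega_0}{1-\omega_0}\Big)^n.$$
For $\omega=e^{-\Delta/\tau}$, concavity of $1-e^{-s}$ shows that the base lies in $[0,1-\underline\tau/\bar\tau]$. Hence $|Q(\omega)|\le\eta^2$. Since $\sum_j|q_j|\le(4\underline\tau/\Delta)^n$, the choice $M=(8\underline\tau/\Delta)^n$ has the required properties. ■

*Lemma 4:* For large $g$, both routines have gain at most $g$. Suppose that a routine starts with $u=u^0$, $S=0$, and $\|y-u^0\|,\|r-u^0\|\le E$. Then it ends with $u,y,r$ within $C_0\eta E$ of $u^0$, where $C_0$ is an absolute constant.

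*Proof:* All $O(\cdot)$ constants in this proof are absolute. Measure time from the start of slot 1, and put $o_c=y_c(0)-u_c^0$. Then
$$y_c(t)=u_c^0+e^{-p_ct}o_c+\int_0^tp_ce^{-p_c(t-s)}\big(u_c(s)-u_c^0\big)ds.\tag{7}$$
The integral has norm at most $\sup|u_c-u_c^0|$. Let $\chi_c=\frac1h\int_0^he^{-p_cs}ds\in(0,1]$.

*Routine A.* Since $M\ge\eta^{-2}\ge4$, every slot has gain at most $3\ln(M)/h\le g$. After the wait, $|o_c|\le e^{-p_ch/\eta}E$. Therefore
$$|o_c-e^{-p_ct}o_c|\le7p_ch\,e^{-p_ch/\eta}E\le3\eta E\qquad(0\le t\le7h).\tag{8}$$
Thus the free transient is nearly constant during the slots, whatever the lag.

Slots 1 and 2 give $a_c=u_c^0-r_c+\hat K(p_c)o_c$. After slot 3, we have $|r_c-u_c^0|\le\eta^2E$.

Let $U$ be the maximum of $\|u-u^0\|$ during slot 4. By (7), $U\le\eta(2E+U)$, so $U\le4\eta E$. By (7) and (8), $y_c-r_c=o_c+O(\eta E)$ throughout this slot. At its end,
$$u_{\bar c}=u_{\bar c}^0+\eta o_c+O(\eta^2E).$$

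In slot 5, $u_{\bar c}$ is constant and $y_{\bar c}-u_{\bar c}$ starts at $O(E)$. The integral over this slot is therefore
$$\int_0^hK(s)(y_{\bar c}-r_{\bar c})\,ds=u_{\bar c}-r_{\bar c}+O(\eta^2E)=\eta o_c+O(\eta^2E).$$
After slot 6, $a'_{\bar c}/M=o_c+O(\eta E)$.

Slot 7 adds the pulse $\kappa(s)a'_{\bar c}/M$ to $u_c$, where $\kappa'(s)=1/h-K(h-s)$ and $\kappa(0)=\kappa(h)=0$. Integration by parts gives
$$\int_0^hp_ce^{-p_c(h-s)}\kappa(s)\,ds=\hat K(p_c)-\chi_c.$$
Averaging (8) gives $\chi_co_c=o_c+O(\eta E)$. So the pulse contributes $-o_c+O(\eta E)$ to $y_c(7h)$. The remaining terms of (7) sum to $u_c^0+o_c+O(\eta E)$. The claim follows.

*Routine B.* Each $\Phi_j$ is continuous and piecewise $C^1$, with partial derivatives bounded by
$$\sup|\varphi_j|+\sup|\varphi_j'|=O\big((1-\alpha)^{-5}\big).$$
For large $g$ we have $1/g\le h\le\bar\tau$, so this bound is $O((g\bar\tau)^5)$. Hence, for large $g$, both $\Gamma_j$ are $M$-Lipschitz in every dimension and $M\ge\eta^{-2}$. Every slot then has gain at most $3\ln(M)/h=g$.

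Put $\omega_c=e^{-p_ch}\in(0,\alpha]$, so that $\chi_c=(1-\omega_c)/(p_ch)$. Slots 1–3 give $Y_{c,j}=u_c^0-r_c+\chi_c\omega_c^jo_c$. Substitution yields
$$\Gamma_1(Y_c)=u_c^0-r_c,\qquad\Gamma_2(Y_c)=\frac{\omega_c^{13}o_c}{\chi_c(1-\omega_c)}.$$
Since $\|Y_c\|\le2E$ and $\Gamma_2(0)=0$, slot 4 changes each input by at most $2\eta E$. After slot 6, $r_c=u_c^0$ exactly.

The inputs are constant in slots 7–9, so the same calculation gives
$$\Gamma_1(Y'_{\bar c})=u_{\bar c}-r_{\bar c}=\eta\Gamma_2(Y_c)/M.$$
After slot 11, $a'_{\bar c}=\Gamma_2(Y_c)$.

A triangular input pulse of height one over two slots has terminal response $\chi_c(1-\omega_c)$. Slots 12 and 13 therefore contribute $-\omega_c^{13}o_c$ to $y_c(13h)$. This cancels the free transient in (7) and leaves $|y_c(13h)-u_c^0|\le2\eta E$. ■

### C. Stability of the Whole System

*Proof of Theorem 1:* Let $e_k=|\tilde z(t_k)|_*$. Let $D_k$ be the distance of the link variables at time $t_k$ from the rest state at $\pi(t_k)$. Lemma 2 gives
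$$e_{k+1}\le qe_k+CD_k.\tag{9}$$

Let $u^0$ be the value of $u$ after stage 2. By Lemma 2 and the averaging property of the links, the link variables are then within $E=C'(e_k+D_k)$ of the rest state at $u^0$, and $\|u^0-\pi\|\le\eta E$. The constant $C'$ is independent of $\eta$, $g$ and the lags.

Stage 3 reduces $\|S\|$ to at most $\eta e^{-gH}E$ and does not increase $\|y-u^0\|$. We apply Lemma 1 to stage 4 twice.

- Comparison with the run that starts from $S=0$, together with Lemma 4, shows that $u,y,r$ end within $(C_0+1)\eta E$ of $u^0$.
- Comparison with the rest state shows that all link variables stay within $e^{gH}E$ of it.

Stage 5 then reduces $\|S\|$ to at most $\eta E$ and preserves the first bound. Hence
$$D_{k+1}\le C''\eta(e_k+D_k),\tag{10}$$
with $C''$ independent of $\eta$, $g$ and the lags.

Put $\Lambda=\max(1,C/q)$ and $V_k=e_k+\Lambda D_k$. By (9) and (10), $V_{k+1}\le q_1V_k$ with $q_1=q+\Lambda C''\eta$. Fix $\eta$ so that $q_1<1$. The distance to $\xi^*$ does not grow before $t_0$, so
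$$|x(t)-x^*|\le C_1q_1^k\|\xi(0)-\xi^*\|\qquad(t_k\le t\le t_{k+1}).\tag{11}$$

It remains to count rounds. Each lasts at least $1/(\gamma t_k)$, so $t_k\to\infty$. Each lasts at most a constant multiple of $h$, with the constant depending only on $\eta$. Choose $t_0$ so large that Lemmas 3 and 4 apply and $t_{k+1}\le2t_k$.

In case (i), $t_{k+1}-t_k\le C_2\sqrt{\bar\tau/(\gamma t_k)}$, and therefore
$$t_{k+1}^{3/2}-t_k^{3/2}\le3C_2\sqrt{\bar\tau/\gamma}.$$
In cases (ii) and (iii), after increasing $t_0$ if necessary, $t_{k+1}-t_k\le C_2\ln(t_k)/(\gamma t_k)$, and therefore
$$\frac{t_{k+1}^2}{\ln t_{k+1}}-\frac{t_k^2}{\ln t_k}\le\frac{4C_2}\gamma.$$
Summing over $k$ and substituting into (11) gives the envelopes.

During round $k$, $z$ moves by $O(V_k)$ and the link variables stay within $O(e^{gH}V_k)$ of rest at $\pi$. Since $gH=O(\sqrt{t_k})$, the whole state converges to an optimal equilibrium.

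For dispatch, Routine A gives a vector field that is affine in the state, and $F_2$ does not involve $\varepsilon_1$. The equilibrium with $\sum_iv_i=0$ is affine in $\varepsilon_1$. Hence the algorithm is regular. ■

*Remark 1:* On (6), the algorithms of Theorem 1 are zero-respecting with $W=2$. The matrix $A$ is the Kronecker product of a fixed matrix with $I_m$, and $|x_1^*|\le1$. Thus $d_1$, $d_2$ and a bound on $\|\xi^*\|$ can be chosen independently of $m$. Theorems 1 and 3 therefore match in order.

## V. Lower Bound Analysis

### A. Unknown Lags

The response of the network is an entire function of the link bandwidth $p=1/\tau$. At $p=0$ nothing is communicated, and the error of agent 2 cannot decay. The gain limits the growth of this function, and hence how small it can be on the admissible bandwidths. The last step uses the standard truncation argument for extrapolating analytic functions; see [14].

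*Proof of Theorem 2:* By Definition 2(b), $(\xi_\theta^*-\xi_0^*)/\theta$ converges along some sequence $\theta\to0$. The $x_2$-component of the limit is
$$\frac{dx_2^*}{d\varepsilon_1}=\Big(2\zeta_1\zeta_2\sum_i\zeta_i^{-1}\Big)^{-1}>0.$$
Let $\nu$ be the limit, scaled so that this component equals one.

Let $J(t)$ be the Jacobian of $(F_i)_i$ at $\xi_0^*$. For $p\in\mathbb C$, consider
$$\dot{\tilde w}=J(t)(\tilde w,\tilde y),\qquad\dot{\tilde y}_c=p(\tilde u_c-\tilde y_c),\qquad(\tilde w,\tilde y)(0)=\nu.\tag{12}$$
Define $\phi_T(p)=\tilde x_2(T)$ and $G=\gamma T^2/2$. We establish three properties of $\phi_T$.

*1) Growth.* The function $\phi_T$ is entire and is real on the real axis. Extend the norm to complex states by $\|\xi\|=\sup_{s\in\mathbb R}\|\operatorname{Re}(e^{is}\xi)\|$. This extension preserves the norms of real operators. Since $\|J(t)\|\le\gamma t$, Gronwall's inequality gives
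$$|\phi_T(p)|\le\|\nu\|e^{G+2|p|T}.\tag{13}$$

*2) Value at zero.* By Definition 2(a) and (b), the same function $F_2(t,\cdot)$ vanishes at every $\xi^*_\theta$. Thus the block of $J(t)\nu$ belonging to agent 2 is zero. For $p=0$, $\tilde y$ is constant, so the equation of agent 2 is closed and its solution is constant. Hence $\phi_T(0)=1$.

*3) Relation to envelopes.* Let $p=1/\tau>0$. Start the algorithm for the unperturbed instance from $\xi_\theta^*$. By Lemma 1, $(\xi(t)-\xi_0^*)/\theta$ is bounded on $[0,T]$. It satisfies the differential equations in (12) up to a bounded residual, which tends to zero pointwise by Definition 2(c).

Dominated convergence and Gronwall's inequality show that, along the chosen sequence and after scaling, it converges to the solution of (12). If $\beta$ is an envelope for $\tau$, then (4) gives
$$|\phi_T(1/\tau)|\le\|\nu\|\beta(T).\tag{14}$$

Now let $\mathcal P\subset(0,p_+]$ satisfy (1), and take $R\ge2\varrho p_+$. Let $P_n$ be the Taylor polynomial of $\phi_T$ at zero, of degree
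$$n=\left\lceil\frac{G+2RT+\ln(2\|\nu\|)}{\ln\big(R/(\varrho p_+)\big)}\right\rceil.$$
Cauchy's estimate and (13) give, on $[0,p_+]$,
$$|\phi_T-P_n|\le\|\nu\|e^{G+2RT}(p_+/R)^n\le\tfrac12\varrho^{-n}.$$
Since $P_n(0)=1$, inequality (1) yields
$$\sup_{\mathcal P}|\phi_T|\ge\tfrac12\varrho^{-n}.\tag{15}$$

For (i), take $\mathcal P=[1/\bar\tau,\gamma T/16]$ and $R=\gamma T/2$. As $T\to\infty$,
$$\ln\varrho\sim\frac8{\sqrt{\gamma\bar\tau T}},\qquad n\sim\frac{\gamma T^2}{2\ln2},\qquad n\ln\varrho\sim\frac4{\ln2}\sqrt{\gamma/\bar\tau}\;T^{3/2}.$$
Because $4/\ln2<6$, the claim follows from (14) and (15).

For (ii), take $\mathcal P=[1/\bar\tau,1/\underline\tau]$ and $R=T/\ln T$. Now $\varrho$ is fixed and $n\sim\gamma T^2/(2\ln T)$. The claim follows in the same way.

For (iii), define the measurable sets
$$\mathcal P_j=\{p\in(0,j]:\ |\phi_T(p)|\le je^{-T^2/j}\ \text{for all }T\ge0\},\qquad j=1,2,\dots$$
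If some $\mathcal P_j$ had positive measure, (15) with $R=T/\ln T$ would give $je^{-T^2/j}\ge\exp(-O(T^2/\ln T))$. This is false for large $T$. By (14), every $\tau$ with a hyper-exponential envelope has $1/\tau$ in the null set $\bigcup_j\mathcal P_j$. ■

### B. Known Lags

In (6), each new coordinate can be reached only by crossing a link. We bound the signal that survives $k$ crossings by an iteration of Lieb–Robinson type [15].

*Proof of Theorem 3:* Let $\bar x=x_1^*=x_2^*$ be the minimizer of $f_1+f_2$. Taking absolute values of the coordinates does not increase this function, so $\bar x\ge0$. Stationarity gives
$$3\bar x^{(k)}=\bar x^{(k-1)}+\bar x^{(k+1)}\quad(1\le k<m),\qquad2\bar x^{(m)}=\bar x^{(m-1)}.$$
Consequently $\bar x^{(k)}\ge3^{-k}$.

Let $X_k$ be the span of the first $k$ coordinate vectors. It is invariant under $\nabla f_1$ for odd $k$ and under $\nabla f_2$ for even $k$. Call the corresponding agent $i(k)$. Let $\delta_k(t)$ be the largest distance from $X_k$ of a register of agent $i(k)$.

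Put $G(t)=\gamma t^2/2$. The argument of Lemma 1, with $\|F_i(t,0)\|\le W\gamma t$, gives $\delta_0(t)\le We^{G(t)}$.

For $k\ge1$, the signals received by agent $i(k)$ come from agent $i(k-1)$. Their distance from $X_k$ at time $s$ is at most $\tau^{-1}\int_0^s\delta_{k-1}$. Compare $F_{i(k)}$ with its value at the arguments projected onto $X_k$, which lies in $X_k$. This gives
$$\delta_k(t)\le\int_0^t\gamma s\Big(\delta_k(s)+\frac1\tau\int_0^s\delta_{k-1}(s')\,ds'\Big)ds.$$
By Gronwall's inequality and the monotonicity of $G$, for $t\le T$,
$$e^{-G(t)}\delta_k(t)\le\frac{\gamma T}\tau\int_0^t\!\!\int_0^se^{-G(s')}\delta_{k-1}(s')\,ds'\,ds.$$
Induction on $k$ yields
$$\delta_k(T)\le We^{\gamma T^2/2}\frac{(\gamma T^3/\tau)^k}{(2k)!}\le We^{\gamma T^2/2}\Big(\frac{e^2\gamma T^3}{4\tau k^2}\Big)^k.$$

Take $k=\lceil\gamma T^2/\ln T\rceil$, which is less than $m$ for large $T$. The last bound is $\exp(-(\frac12-o(1))\gamma T^2)$, with $o(1)$ depending only on $\gamma,\tau,W$. For large $T$ it is at most $3^{-k-2}$. Coordinate $k+1$ of $x_{i(k)}$ then gives
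$$|x(T)-x^*|\ge3^{-k-1}-3^{-k-2}\ge\exp(-2\gamma T^2/\ln T),$$
because $\ln3<2$. ■

## VI. Application to the Smart Grid

The example in [1] is a dispatch problem for ten generators on a ring. On this problem, the vector field of [1] is $t$ times an affine map. Only generator 1 uses $\varepsilon_1$, and an optimal equilibrium can be chosen affine in $\varepsilon_1$. The algorithm is therefore regular and satisfies Assumption 3 for some $\gamma$.

Suppose that its messages pass through a common first-order lag. By Theorem 2(iii), for each tuning of its parameters, hyper-exponential stability fails for almost every value of the lag, including arbitrarily small ones. The initial states used in the proof are ordinary operating points: the network has settled with all links at rest, and the marginal cost of one generator then changes slightly.

If only an upper bound $\bar\tau$ is known, Theorems 1(i) and 2(i) show that the best regular redesign has envelope
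$$\exp\big(-\Theta(\sqrt{\gamma/\bar\tau}\;t^{3/2})\big).$$
Routine B improves the exponent to order $\gamma t^2/\ln t$ with the same gain and the same information about the links.

*Remark 2:* The routines amplify small signals by large factors. They show which rates are attainable in the noiseless model (3), and no robustness to noise or clock mismatch is claimed. The upper and lower bounds agree in the order of the exponent, but not in its constant. We prove no lower bound for nonregular algorithms in a fixed dimension.

## VII. Conclusions

We have determined how much acceleration a linearly growing gain provides over first-order links with unknown, fixed lags. For regular dispatch algorithms, the optimal exponent has order $t^{3/2}$ when the lags may be arbitrarily small. It has order $t^2/\ln t$ when they range over a nondegenerate interval away from zero. A nondifferentiable algorithm attains the latter order in both cases, and zero-respecting algorithms cannot improve it uniformly in the dimension. Optimal rates for higher-order or time-varying link dynamics remain open.
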